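# When Exact Information Hurts Spectral Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral algorithms build a model from estimated moments, so replacing an estimate by the truth ought to help. Jiang, Kulesza and Singh observed the opposite in experiments and left the effect unexplained. We prove that exact information can increase sample complexity without bound. We study single-observation tests and histories, and stationary hidden Markov models (HMMs) with invertible transitions, no rare states, and positive, well-conditioned emissions. Let $\sigma$ be the smallest nonzero singular value of the matrix of pair probabilities. Up to a common additive term $O(L^2/\varepsilon^2)$, reaching $\ell_1$ error $\varepsilon$ on sequences of length $L$ takes no further samples with exact triple probabilities, $\min\{\sigma^{-2},2^{\Theta(L)}/\varepsilon^2\}$ with nothing exact, and $(\varepsilon\sigma^{L-2})^{-2/(L-1)}$ with exact pair probabilities. These orders hold for every HMM in the class, at a small constant failure probability. We also construct a three-state HMM on which one exact, relevant state feature raises the sample complexity of their PSR-$f$ algorithm from polynomial to exponential in $L$.

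## 1 Introduction

Predictive State Representations (PSRs) can be learned by estimating a few matrices of probabilities and inverting one of them [2, 3]. The usual analysis bounds the error in each matrix separately and propagates these errors through the inverse. The resulting guarantee improves whenever any input becomes more accurate. This suggests that a user who knows part of the answer should give it to the algorithm.

Jiang, Kulesza and Singh [1] developed this idea into the PSR-$f$, which reads part of its state from a supplied function $f$. They proved that their algorithm is consistent and that a relevant $f$ reduces the number of parameters. They also reported a puzzle. Standard spectral learning improved when given the exact matrices $P_{o\mathcal T,\mathcal H}$, but deteriorated sharply when given the exact $P_{\mathcal T,\mathcal H}$. Some exact state features were harmful too. They left the explanation open [1, Sec. 6.4 and Appendix G].

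In this work we identify two mechanisms by which exact information hurts. First, sampling noise keeps the inverted matrix away from singularity, and exact statistics remove this protection. For stationary HMMs with positive, well-conditioned emissions, we turn this observation into instance-wise upper and lower bounds that order the three algorithms as in the experiment (Sec. 3). Second, overwriting one coordinate of the state with its true value can make a stable update unstable. We give an HMM on which the algorithm of [1] needs exponentially many samples for this reason, so its consistency theorem cannot be strengthened to a guarantee polynomial in the horizon (Sec. 4). Both results use single-observation tests and histories. They are lower bounds for these algorithms, not for all learners.

## 2 Background

Consider an HMM with $k$ states and observations $\mathcal O=\{1,\dots,N\}$. It has an invertible column-stochastic transition matrix $T$, an emission matrix $O\in\mathbb R^{N\times k}$, and a stationary initial distribution $\pi$. We call it **$\alpha$-regular** if $\sigma_k(O)$, all entries of $O$, and all entries of $\pi$ are at least $\alpha$. This implies $k\le N\le1/\alpha$ and $P(o|h)\ge\alpha$. The matrix $T$ may be arbitrarily close to singular. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_1$ for the entrywise $\ell_1$ norm.

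**Statistics** Throughout, the tests and histories are $\mathcal T=\mathcal H=\mathcal O$. The *pair* matrix $H=P_{\mathcal T,\mathcal H}$ has $(t,h)$ entry $P(ht)$, and the *triple* matrix $H_o=P_{o\mathcal T,\mathcal H}$ has $(t,h)$ entry $P(hot)$. With $\Pi=\operatorname{diag}(\pi)$ and $D_o=\operatorname{diag}(O_{o,1},\dots,O_{o,k})$,

$$H=OT\Pi O^\top,\qquad H_o=OTD_oT\Pi O^\top .$$

Let $\sigma=\sigma_k(H)>0$. The data are $n$ independent triples. The estimates $\hat H_o$ are their empirical frequencies, and $\hat H$ is computed from their first two symbols.

**Spectral Learning** Given a pair matrix $X$ and triple matrices $Y_o$, let $U$ hold the top $k$ left singular vectors of $X$. The learned PSR is

$$b_*=U^\top X^\top\mathbf 1,\qquad B_o=U^\top Y_o(U^\top X)^+,\qquad \beta_o^\top=e_o^\top X(U^\top X)^+ .$$

Let $X_k=UU^\top X$ and $G=X_k^+$. The model assigns to $x=x_1\cdots x_L$ the value

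$$Q(x)=(e_{x_L}^\top X)\,G\,Y_{x_{L-1}}\,G\cdots Y_{x_1}\,G\,(X^\top\mathbf 1).\tag{1}$$

We compare three inputs $(X,Y_o)$: **standard** $(\hat H,\hat H_o)$, **exact triples** $(\hat H,H_o)$, and **exact pairs** $(H,\hat H_o)$. In the last case the statistics in $b_*$ and $\beta_o$ are exact too, since $H$ determines them.

**Error Measures** As in [2], let $\mathrm{err}_L=\sum_{|x|=L}|Q(x)-P(x)|$. The *sample complexity* is the least $n_0$ such that $\Pr(\mathrm{err}_L\le\varepsilon)\ge1-\delta$ for all $n\ge n_0$.

The experiments of [1] use *rectified* predictions: each predicted conditional probability is raised to at least $\tau$, and the results are normalized. We allow any $0<\tau\le\frac12\min_{o,i}O_{o,i}$. We write $\tilde P$ for the rectified distribution and $\widetilde{\mathrm{err}}_L$ for its $\ell_1$ error.

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\alpha$ and $\delta$, and may change from line to line.

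## 3 Spectral Learning with Exact Statistics

Our first result bounds the sample complexity of all three algorithms on each regular HMM.

**Theorem 1** (Sample Complexity). *For every $\alpha$ there is $\delta_0>0$ such that the following holds for $0<\delta\le\delta_0$. Take any $\alpha$-regular HMM, $L\ge3$ and $\varepsilon\in(0,1]$, and put*

$$\Lambda=L^2/\varepsilon^2,\qquad R=(\varepsilon\sigma^{L-2})^{-2/(L-1)} .$$

*The sample complexities satisfy*

$$\begin{aligned}
&\text{(a)}&& n_{\rm triples}\le C\Lambda,\\
&\text{(b)}&& c\min\{\sigma^{-2},4^L/\varepsilon^2\}-\Lambda\;\le\; n_{\rm standard}\;\le\; C\big(\Lambda+\min\{\sigma^{-2},C^L/\varepsilon^2\}\big),\\
&\text{(c)}&& cR-\Lambda\;\le\; n_{\rm pairs}\;\le\; C(\Lambda+R).
\end{aligned}$$

*All bounds except the lower bound in (b) hold for every $\delta\in(0,1/2)$.*

The proof is in Appendices A and B. To interpret the theorem, fix $L$ and $\varepsilon$ and let $\sigma\to0$. This is possible with two states: take symmetric $O$ and $T$ with diagonal entries $3/4$ and $1/2+4\sigma$. The standard algorithm then needs a bounded number of samples, whereas the exact-pairs algorithm needs order $\sigma^{-2+2/(L-1)}$.

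There is no regular HMM on which the comparison is substantially reversed. A minimum is at most a weighted geometric mean, so $\min\{\sigma^{-2},C^L/\varepsilon^2\}\le C^{3/2}R$. Hence $n_{\rm standard}\le C(\Lambda+n_{\rm pairs})$ always. Exact triples, in turn, beat the standard algorithm by a factor exponential in $L$ when $\sigma$ is small enough.

### 3.1 Why the two matrices behave differently

The usual analysis charges $1/\sigma_k(X)$ for each occurrence of $G$ in Eq.(1). However, $H_o=HW_oH$ for a matrix $W_o$ that does not involve $T$. An occurrence of $G$ next to an exact factor is therefore cancelled by $H$, and a large factor remains only when $G$ lies between two *errors*.

With exact triples, errors occur only at the two ends of Eq.(1), so they are never adjacent. With estimated triples, each additional consecutive error costs a factor of order

$$\frac{1}{\sqrt n\,\sigma_k(X)} .$$

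For $X=\hat H$, noise forces $\sigma_k(X)\ge c/\sqrt n$ with high probability, so this factor is bounded. For $X=H$, it is $1/(\sigma\sqrt n)$. The lower bounds show that the longest run of errors cannot be cancelled by the remaining terms.

### 3.2 Rectification and log-loss

One might suspect that the separation comes from negative or unnormalized predictions. It persists under rectification and under the log-loss used in [1].

**Proposition 1.** *Fix $L\ge3$ and $\delta\in(0,1/2)$, and let constants also depend on $L$. For an $\alpha$-regular HMM, suppose that $\sigma\sqrt n\le1$ and*

$$\rho:=n^{-1/2}(\sigma\sqrt n)^{-(L-2)}\le c .$$

*With probability at least $1-\delta$, the excess log-loss $\mathrm{KL}(P\|\tilde P)$ on sequences of length $L$ is at most $C/n$ for the standard and exact-triples algorithms. For the exact-pairs algorithm it lies between $c\rho^2$ and $C\rho^2$.*

The proof is in Appendix C. For $L=5$, the length used in the synthetic experiments of [1], exact pairs multiply the excess loss by at least $c(n\sigma^2)^{-3}$ in this regime. Those experiments use sparse HMMs and longer tests, so our results establish the observed ordering in a related setting and do not cover them literally.

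## 4 Spectral Learning with an Exact State Feature

We now turn to the PSR-$f$, where harm is possible even with $\sigma$ fixed.

**The Algorithm** Let $f$ be scalar, and let $\hat\phi$ be the row vector with entries $\hat P(h)f(h)$ for $h\in\mathcal H$. With one retained component ($d=1$), Algorithm 3 of [1] rescales $f$ to $f'=\pm\lambda f/\|\hat\phi\|$ and forms

$$\hat M=\begin{bmatrix}\hat H\\ \pm\lambda\hat\phi/\|\hat\phi\|\end{bmatrix}.$$

Let $U=\begin{bmatrix}U_{\mathcal T}\\U_{f'}\end{bmatrix}$ hold the top $k$ left singular vectors of $\hat M$. The parameters are $B_o=U_{\mathcal T}^\top\hat H_o(U^\top\hat M)^+$ and $\beta_o^\top=e_o^\top\hat H(U^\top\hat M)^+$. The model predicts $\beta_o^\top b(h)$, where

$$b(\varnothing)=U_{\mathcal T}^\top\hat H^\top\mathbf 1+U_{f'}^\top f'(\varnothing),\qquad b(ho)=\frac{B_ob(h)}{\beta_o^\top b(h)}+U_{f'}^\top f'(ho).$$

A feature $f(h)=w^\top P_{\mathcal T|h}$ is linearly relevant in the sense of [1]. For such a nonzero feature, the algorithm is consistent, and it saves parameters as $\lambda\to\infty$ [1, Theorem 4 and Prop. 1].

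**The Example** Let $u=(1,-1,0)^\top/\sqrt2$, $w=(1,1,-2)^\top/\sqrt6$ and $\Omega=\mathbf 1\mathbf 1^\top/3$. For a small absolute constant $a>0$, define

$$T=\Omega+\tfrac14(uu^\top-ww^\top),\qquad O=\Omega+aS,\qquad S=3(uu^\top+ww^\top)+\sqrt8\,(uw^\top+wu^\top).\tag{2}$$

Both $T$ and $O$ are positive, invertible and doubly stochastic, and $\pi$ is uniform. Direct multiplication gives

$$H=\Omega/3+\sigma(uu^\top-ww^\top),\qquad \sigma=a^2/12 .$$

We supply $f(h)=w^\top P_{\mathcal T|h}$. Since $w$ is a singular vector of $H$, this is a feature of the kind tested in [1, Appendix G].

**Theorem 2** (Exponential Cost of a Relevant Feature). *There are absolute constants $a,\varepsilon_0,C>0$ with the following property. Run Algorithm 3 of [1] on the HMM (2) with the exact feature $f$, $\mathcal T=\mathcal H=\mathcal O$, $k=3$, $d=1$, and any $\lambda\ge1$, including the limit $\lambda\to\infty$. If $n\le3^{L-2}$, then*

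$$\Pr\big(\widetilde{\mathrm{err}}_L\ge\varepsilon_0\big)\ge1-C/\sqrt n .$$

*On the same HMM, the standard algorithm achieves $\widetilde{\mathrm{err}}_L\le\varepsilon$ with probability $1-\delta$ from $O_\delta(L^4/\varepsilon^2)$ samples.*

The proof is in Appendix D. The idea is visible in the linearized update of the prediction vector. In the basis $(u,w)$, it is close to

$$\frac14\begin{bmatrix}17&-6\sqrt8\\6\sqrt8&-17\end{bmatrix}.$$

This matrix has eigenvalues $\pm1/4$. An error in the $u$ coordinate creates an error in the $w$ coordinate, and the two nearly cancel at the next step. The PSR-$f$ corrects the $w$ coordinate before that cancellation occurs, so the remaining error is multiplied by about $17/4$ at every step.

## 5 Related Work

The closest guarantee is Theorem 6 of Hsu, Kakade and Zhang [2], which on our class gives $O(L^2/(\varepsilon^2\sigma^4))$ samples. Their prediction for $x$ equals $\sum_oQ(xo)$, whose error is at most $\mathrm{err}_{L+1}$. Theorem 1(b) therefore improves their bound to $O(L^2/\varepsilon^2+\sigma^{-2})$ without changing their algorithm, and removes $\sigma$ altogether at fixed $L$. Their theorem needs neither stationarity nor positivity, and has better dependence on the alphabet and confidence. Later analyses, including Foster et al. [4] and Fanizza et al. [5], also depend on the smallest singular value. We are not aware of earlier instance-wise lower bounds for this algorithm.

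Other methods can avoid small singular values. Jin et al. [6] use confidence sets and need no condition on the transitions, and Qin et al. [7] threshold the pseudoinverse in tensor-train approximation. Kulesza et al. [8] show that spectral learning can fail with exact statistics when the model rank is too small. In our results the rank is correct.

Several ingredients have precedents. That noise bounds the smallest singular value from below is a basic fact of smoothed analysis [9], and Lemma 2 adapts a standard column-distance argument to counts. Products containing an ill-conditioned pseudoinverse are known to remain accurate in Nyström approximation [10] and can remain finite in quantum regression with shot noise [11]. Estimated propensity scores can outperform true ones [12], through a reduction in asymptotic variance. Finally, the instability in Sec. 4 is analogous to that of a reduced-order observer with a poorly chosen gain [13].

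## 6 Conclusions

For regular stationary HMMs with single-observation tests and histories, exact triple statistics remove the dependence of spectral learning on $\sigma$, while exact pair statistics can make it arbitrarily less efficient. An exact relevant feature can make PSR-$f$ learning exponentially less efficient, even though it reduces the number of parameters. We have not determined the base of the exponential in Theorem 1(b), or whether the common term $\Lambda$ is tight. It also remains open whether some other choice of $U_{\mathcal T}$ and $U_f$ always achieves the parameter savings of [1] with a stable update.

# Appendix

## A Upper Bounds of Sec. 3

Number the factors of Eq.(1) other than $G$ from right to left, and call them *sites* $0,\dots,L$. Site $i\ge1$ depends only on the symbol $x_i$.

**Lemma 1.** *Suppose $\eta:=\|X-H\|_1\le\xi$, $\sum_o\|Y_o-H_o\|_1\le\xi$, and $s:=\sigma_k(X)>0$. Suppose that at most $J\ge1$ consecutive sites use inexact statistics. Put*

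$$\kappa=\alpha^{-4},\qquad\gamma=1+\eta/s,\qquad\theta=5\gamma^2\xi\sum_{j=0}^{J-1}(\xi/s)^j .$$

*If $(L+1)\kappa\theta\le1$, then $\mathrm{err}_L\le2\kappa^2(L+1)\theta$.*

*Proof.* Define the *cores*

$$v=(O^\top)^+\mathbf 1,\qquad W_o=(O^\top)^+\Pi^{-1}D_oO^+,\qquad z_o^\top=\mathbf 1^\top D_oO^+ .$$

Since $O^+O=I$ and $T\pi=\pi$, the exact values of the sites are

$$H^\top\mathbf 1=Hv,\qquad H_o=HW_oH,\qquad e_o^\top H=z_o^\top H .$$

A *chain* is a product of the cores of consecutive sites, with one $H$ between neighbors. A chain on interior sites $i,\dots,j$ equals

$$(O^\top)^+\Pi^{-1}\,\big(D_{x_j}T\cdots TD_{x_i}\big)\,O^+ .$$

If the chain includes site $L$, the left factor is replaced by $\mathbf 1^\top$. If it includes sites $0$ and $1$, the right factor is replaced by $\pi$. The chain on all sites is $P(x)$.

The middle matrices are nonnegative, and their sum over the symbols is a power of $T$, whose entries sum to $k$. The left and right factors have norms at most $\alpha^{-2}$ and $\alpha^{-1}$. Hence the norms of a chain, summed over its symbols, total at most $\kappa$. This also holds for the chain $v$.

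Let $E=X-H$. Since $GX$ and $XG$ are orthogonal projections and $\|G\|=1/s$, we have $\|GH\|,\|HG\|\le\gamma$. Moreover,

$$\Delta:=HGH-H=(X_k-H)-EGX-XGE+EGE .$$

As $H$ has rank $k$, we have $\|X_k-H\|\le2\eta$. Thus $\|\Delta\|\le4\eta+\eta^2/s\le4\gamma\xi$.

Now write each site of Eq.(1) as its exact value plus its error, and expand. Between two adjacent exact values, further expand $HGH=H+\Delta$. Each resulting term consists of chains separated by *defects* of two kinds:

- A single $\Delta$, of norm at most $4\gamma\xi$.
- A maximal run of $j\le J$ errors, together with its $j-1$ internal copies of $G$ and any bordering factors $HG$ and $GH$. Its norms, summed over its symbols, total at most $\gamma^2\xi^j/s^{j-1}$.

Assign each defect to its lowest site, where $\Delta$ is assigned to the lower of its two neighbors. Distinct defects receive distinct sites, and the bounds for all possible defects at one site sum to at most $\theta$. A term with $r$ defects has at most $r+1$ chains. Each symbol occurs in exactly one chain or defect, so the sum over $x$ of the product of norms factorizes. The term without defects is $P(x)$. Therefore

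$$\mathrm{err}_L\le\sum_{r\ge1}\binom{L+1}{r}\kappa^{r+1}\theta^r\le\kappa\big(e^{(L+1)\kappa\theta}-1\big)\le2\kappa^2(L+1)\theta.\qquad\square$$

**Lemma 2.** *If $n\ge C$, then $\sigma_k(\hat H)\ge c/\sqrt n$ with probability at least $1-\delta/2$.*

*Proof.* Fix a column $h$ of the count matrix $n\hat H$ and condition on the other columns. This fixes the total $m$ of column $h$, and $m\ge\alpha n/2$ except with probability $C/n$. Choose a unit vector $\nu$ orthogonal to the other columns. The distance from column $h$ to their span is at least $|\sum_{i=1}^m\nu_{t_i}|$, where the $t_i$ are independent with law $P(\cdot|h)$.

If $\max_t\nu_t-\min_t\nu_t\le1/(2\sqrt N)$, then all entries of $\nu$ have the same sign and magnitude at least $1/(2\sqrt N)$. The distance is then at least $m/(2\sqrt N)$. Otherwise the summands are bounded by $1$ and have variance at least $\alpha/(8N)$. By the Berry–Esseen theorem, the distance is at most $r\sqrt n$ with probability at most $C(r+n^{-1/2})$.

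Take $r$ small and apply a union bound over the columns. The smallest singular value of an $N\times N$ matrix is at least $N^{-1/2}$ times the least of these distances, and $\sigma_k\ge\sigma_N$. $\square$

***Proof of Theorem 1, upper bounds.*** The empirical distribution of triples has expected $\ell_1$ error at most $\sqrt{N^3/n}$. By Markov's inequality and marginalization, we may take $\xi=C/\sqrt n$ in Lemma 1 with probability $1-\delta/2$. Assume also the event of Lemma 2. For $X=\hat H$, both $\xi/s$ and $\gamma$ are then at most $C$. It suffices to obtain $\theta\le\varepsilon/(2\kappa^2(L+1))$.

(a) Only sites $0$ and $L$ are inexact, so $J=1$ and $\theta\le C/\sqrt n$.

(b) With $J=L+1$ we have $\theta\le C^L/\sqrt n$. If $n\ge C/\sigma^2$, then $\xi\le\sigma/3$, and Weyl's inequality gives $s\ge2\sigma/3$. In that case $\xi/s\le1/2$ and $\theta\le C/\sqrt n$. Use the better of the two bounds.

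(c) Here $\gamma=1$, $s=\sigma$ and $J=L-1$, so $\theta\le10\xi\max\{1,2\xi/\sigma\}^{L-2}$. It suffices that $\xi\le c\varepsilon/L$ and $(2\xi)^{L-1}\le c\varepsilon\sigma^{L-2}/L$. Since $(c/L)^{1/(L-1)}$ is bounded below, both hold for $n\ge C(\Lambda+R)$. $\square$

## B Lower Bounds of Sec. 3

We use Pólya's inequality [14]: for a monic real polynomial $p$ of degree $\ell\ge1$, the set $\{y\in\mathbb R:|p(y)|\le r^\ell\}$ has length at most $4r$. This set is a union of at most $\ell$ intervals, so it contains at most $4r+\ell$ integers. A binomial variable $Z$ with at least $cn$ trials and success probability in $[\alpha,1-\alpha]$ takes each value with probability at most $C/\sqrt n$. Hence

$$\Pr\big(|p(Z)|\le r^\ell\big)\le C(4r+\ell)/\sqrt n.\tag{3}$$

**Lemma 3.** *Let $L\ge3$, $n\ge CL^2$ and $Y_o=\hat H_o$. Condition on the first two symbols of every sample, and suppose each pair occurs at least $\alpha^2n/2$ times. Let $X$ be a probability table fixed by this conditioning, with entries at least $\alpha^2/2$ and $0<s:=\sigma_k(X)\le1/(2N)$. Let $u_k$ be its $k$-th left singular vector, and let $z=12\cdots2$ have length $L-1$.*

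*There is $\omega=e_t-e_{t'}$ with $|u_k^\top\omega|\ge1/(2\sqrt N)$ such that, for each fixed $\psi\in\mathbb R^N$, with conditional probability at least $1-\delta$,*

$$\Big|\sum_o\psi_o\big(Q(zo)-P(zo)\big)\Big|\ge|\psi^\top UU^\top\omega|\,\frac c{\sqrt n}\Big(\frac c{s\sqrt n}\Big)^{L-2}.\tag{4}$$

*Proof.* We find two counts that affect $Y_o$ but not $X$, and view the error as a polynomial in them.

The vector $X\mathbf 1$ is a distribution, and $|u_k^\top X\mathbf 1|\le s\sqrt N\le1/(2\sqrt N)$. Some entry of $u_k$ has magnitude at least $1/\sqrt N$. Hence two entries differ by at least $1/(2\sqrt N)$, which defines $\omega$. Since $\|G\omega\|\ge|u_k^\top\omega|/s$, there is $h$ with $|(G\omega)_h|\ge1/(2Ns)$.

Let $g=GX^\top\mathbf 1$. By the Perron–Frobenius theorem, the top left singular vector $u_1$ may be taken positive. As $\|X\|\le1$ and $XG=UU^\top$,

$$\|g\|\ge\|UU^\top X^\top\mathbf 1\|\ge u_1^\top X^\top\mathbf 1\ge\alpha^2/2 .$$

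So there is $h'$ with $|g_{h'}|\ge\alpha^2/(2\sqrt N)$.

Let group 1 consist of the samples that begin with $h'1$ and end in $t$ or $t'$. Define group 2 likewise with the prefix $h2$. Condition further on the membership of these disjoint groups and on all samples outside them. Except with probability $C/n$, each group has at least $\alpha^3n/2$ members. The numbers $Z_1,Z_2$ of members ending in $t$ are independent binomials, with success probabilities in $[\alpha,1-\alpha]$. For fixed matrices $Y_1^0,Y_2^0$,

$$Y_1=Y_1^0+\frac{Z_1}n\,\omega e_{h'}^\top,\qquad Y_2=Y_2^0+\frac{Z_2}n\,\omega e_h^\top .$$

By Eq.(1), $\sum_o\psi_oQ(zo)=\psi^\top UU^\top(Y_2G)^{L-2}Y_1g$. The sum in Eq.(4) therefore has the form $Z_1p_1(Z_2)+p_0(Z_2)$. Here $p_1$ has degree at most $L-2$, and its coefficient in that degree is

$$A=n^{-(L-1)}\,(\psi^\top UU^\top\omega)\,(G\omega)_h^{L-2}\,g_{h'} .$$

If $A=0$, the claim is trivial. Otherwise apply Eq.(3) with $r=c\sqrt n$, first to $p_1(Z_2)/A$ and then, given $Z_2$, to the linear polynomial in $Z_1$. For small $c$ and $n\ge CL^2$, the total failure probability is at most $\delta$. Outside this event the sum has magnitude at least $|A|r^{L-1}$, which gives Eq.(4). $\square$

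***Proof of Theorem 1, lower bounds.*** Take $\psi=u_k$ and failure probability $1/4$ in Lemma 3. Under its hypotheses, with conditional probability at least $3/4$,

$$\mathrm{err}_L\ge\frac{c_1}{\sqrt n}\Big(\frac{c_1}{s\sqrt n}\Big)^{L-2},\tag{5}$$

where $c_1$ depends only on $\alpha$.

(c) If $\sigma>1/(2N)$, then $R\le C\Lambda$ and there is nothing to prove. Otherwise take $X=H$. The condition on pair counts holds with probability $1-C/n$. By Eq.(5), the algorithm fails with probability greater than $1/2$ whenever $CL^2\le n<c_1^2R$.

(b) The distribution of $\sqrt n(\hat H-H)$ approaches a centered Gaussian that is nondegenerate on the matrices whose entries sum to zero. By the multivariate Berry–Esseen theorem, the convergence is uniform over convex sets and over the compact family of pair tables with entries at least $\alpha^2$. So there is $\delta_0=\delta_0(\alpha)>0$ such that, for $n\ge C$,

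$$\Pr\big(\|\hat H-H\|\le c_1/(4\sqrt n)\big)\ge3\delta_0 .$$

By Lemma 2, $\Pr(\sigma_k(\hat H)=0)\le\delta_0$ for $n\ge C$. Now suppose $CL^2\le n\le c_1^2/(16\sigma^2)$. With probability at least $2\delta_0$, the matrix $X=\hat H$ satisfies the hypotheses of Lemma 3 and has $s\le c_1/(2\sqrt n)$. By Eq.(5), with probability greater than $\delta_0$ we have $\mathrm{err}_L\ge c_12^{L-2}/\sqrt n$. This exceeds $\varepsilon$ when $n<c_1^24^{L-2}/\varepsilon^2$.

In both cases, the largest $n$ in the failing range gives the claim. If the range contains no integer, the claimed lower bound is nonpositive once $c$ is small enough. $\square$

## C Rectified Predictions

**Lemma 4.** *For the model in Eq.(1), $\widetilde{\mathrm{err}}_L\le(16/\alpha)\sum_{t=1}^L\mathrm{err}_t$.*

*Proof.* Set $Q(\varnothing)=1$ and $e(h)=|Q(h)-P(h)|+\sum_o|Q(ho)-P(ho)|$. Suppose $e(h)\le\alpha P(h)/4$. The conditional predictions $Q(ho)/Q(h)$ then have $\ell_1$ error at most $2e(h)/P(h)\le\alpha/2$. None is clipped, and normalization at most doubles the error. If instead $e(h)>\alpha P(h)/4$, we use the trivial bound $2$. In both cases,

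$$P(h)\,\|\tilde P(\cdot|h)-P(\cdot|h)\|_1\le8e(h)/\alpha .$$

Replacing one conditional at a time shows that $\widetilde{\mathrm{err}}_L$ is at most the sum of the left side over $|h|<L$. $\square$

***Proof of Prop. 1.*** The hypotheses give $\sigma\le n^{-1/2}\le\rho\le c$. As in Appendix A, with probability $1-\delta/2$ we have, for all $t\le L$, $\mathrm{err}_t\le C/\sqrt n$ for the first two algorithms and $\mathrm{err}_t\le C\rho$ for exact pairs. Lemma 4 transfers these bounds to $\tilde P$. For small $c$, all sequences of length $L$ have $\tilde P(x)\ge\alpha^L/2$. The upper bounds follow from $\mathrm{KL}\le\chi^2$.

For the lower bound, apply Lemma 3 with $X=H$ and

$$\psi=u_k-\big(u_k^\top P(\cdot|z)\big)\mathbf 1 .$$

We have $P(\cdot|z)=OTb$ for some distribution $b$, and $OT=H(O^\top)^+\Pi^{-1}$. Hence $|u_k^\top P(\cdot|z)|\le\sigma/\alpha^2$. For small $c$, this gives $\|\psi\|_\infty\le2$ and $|\psi^\top UU^\top\omega|\ge1/(4\sqrt N)$. Since $\sum_o\psi_oP(zo)=0$, Eq.(4) yields $|\sum_o\psi_oQ(zo)|\ge c\rho$ with probability $1-\delta/2$.

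By the upper bounds, no prediction is clipped at $z$. Therefore $\tilde P(zo)$ equals $Q(zo)$ times the factor $\tilde P(z)/\sum_{o'}Q(zo')$, which is at least $1/2$ and does not depend on $o$. It follows that $\widetilde{\mathrm{err}}_L\ge c\rho$, and Pinsker's inequality completes the proof. $\square$

## D Proof of Theorem 2

For the standard algorithm, $\alpha$ and $\sigma$ are absolute constants. When $n\ge CL^2$, Appendix A gives $\mathrm{err}_t\le Ct/\sqrt n$ simultaneously for all $t\le L$. Lemma 4 then gives the stated upper bound. For the lower bound, we show that changing even one training triple moves the PSR-$f$ predictions by a constant.

**The Recursion** Near the true statistics $\hat H$ is invertible, so $U$ spans the column space of $\hat M$. Let $y(h)=(\beta_o^\top b(h))_{o\in\mathcal O}$ be the prediction vector. The update in Sec. 4 reads

$$y(ho)=\hat H\hat M^+\begin{bmatrix}\tilde y\\f'(ho)\end{bmatrix},\qquad\tilde y=\frac{\hat H_o\hat H^{-1}y(h)}{y_o(h)} .$$

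Put $\hat w^\top=\hat\phi\hat H^{-1}$. Then $y(ho)$ minimizes $\|y-\tilde y\|^2+\lambda^2\|\hat\phi\|^{-2}(\hat w^\top y-f(ho))^2$. Solving this least-squares problem gives

$$y(ho)=\Psi_o(y(h))+\mu\hat wf(ho),\qquad\Psi_o(y)=\frac{K\hat H_o\hat H^{-1}y}{y_o},\tag{6}$$

where $\mu=(\|\hat w\|^2+\|\hat\phi\|^2/\lambda^2)^{-1}$ and $K=I-\mu\hat w\hat w^\top$. Similarly, $y(\varnothing)=K\hat H^\top\mathbf 1+\mu\hat wf(\varnothing)$.

These expressions are smooth in the empirical table and in $\lambda^{-2}\in[0,1]$, so all estimates below are uniform in $\lambda$. With exact statistics, $\hat w=w$, $K=I-ww^\top+O(a^4)$, and $y(h)$ equals $y^*(h):=P(\cdot|h)$.

**The Derivative** Use exact statistics, and let $y=Ob$ for a distribution $b$. Since $H_oH^{-1}=OTD_oO^{-1}$,

$$D\Psi_o(y)=KOTVO^{-1},\qquad V=\frac{D_o}{y_o}-\frac{D_ob\,\mathbf 1^\top D_o}{y_o^2}=I-b\mathbf 1^\top+O(a).$$

We have $\mathbf 1^\top V=0$, so $OTV=aSTV$. Also $O^{-1}=\Omega+S^+/a$ and $\mathbf 1^\top S^+=0$. Therefore, uniformly in $b$ and $o$,

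$$D\Psi_o(y)=(I-ww^\top)STS^++O(a)=um^\top+O(a),\qquad m=\frac{17u-6\sqrt8\,w}{4}.$$

Fix $a$ so that this error is at most $1/40$ and all entries of $O$ are at least $1/4$. By compactness, there are $r\in(0,1/200]$ and a ball $\mathcal N$ around the true triple table such that, for all tables in $\mathcal N$ and all $h$ and $o$,

$$\|D\Psi_o(y)-um^\top\|\le1/20\qquad\text{whenever }\|y-y^*(h)\|\le r.\tag{7}$$

In particular, $\Psi_o$ is $7$-Lipschitz on these balls. With exact statistics, Eq.(6) maps $y^*(h)$ to $y^*(ho)$, and its output always sums to $1$. After shrinking $\mathcal N$, we may thus assume that $\|y(\varnothing)-y^*(\varnothing)\|\le r$ and

$$\|y(h)-y^*(h)\|\le r\;\Longrightarrow\;\|y(ho)-y^*(ho)\|\le8r\ \text{ and }\ |\mathbf 1^\top y(ho)-1|\le r/2.\tag{8}$$

**Sensitivity to One Count** Say that a table *tracks* $x\in\mathcal O^L$ if $\|y(h)-y^*(h)\|\le r$ for every proper prefix $h$ of $x$. Consider two tables in $\mathcal N$ that differ only by changing $j\ge1$ samples from $112$ to $111$, and put $\zeta=j/n$. They have the same $\hat H$, $K$, $\mu\hat w$ and $y(\varnothing)$. Their matrices $\hat H_1$ differ by $\sqrt2\,\zeta ue_1^\top$, and their other triple matrices agree.

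Suppose both tables track $x$, where $x_1=1$. Let $\Delta_t$ be the difference of their prediction vectors after $x_1\cdots x_t$. Then

$$\Delta_1=\sqrt2\,\zeta\,\frac{(\hat H^{-1}y(\varnothing))_1}{y_1(\varnothing)}\,Ku .$$

As $\mathcal N$ shrinks, $\Delta_1/\zeta\to3\sqrt2\,u$. We may therefore assume that $\|\Delta_1\|\ge\zeta$ and that $\Delta_1$ lies in the cone

$$\mathcal C=\{\Delta:\|\Delta-uu^\top\Delta\|\le|u^\top\Delta|/10\}.$$

By Eqs.(6) and (7), there is an absolute constant $C_0$ such that

$$\Delta_{t+1}=um^\top\Delta_t+q_t,\qquad\|q_t\|\le\|\Delta_t\|/20+C_0\zeta\,\mathbb I[x_{t+1}=1].$$

Fix $t_0$ with $3^{t_0-1}\ge20C_0$. Let $\mathcal X$ be the set of $x\in\mathcal O^L$ with $x_1=1$ and $x_t\ne1$ for $2\le t\le\min(t_0,L)$. Its probability is at least $p_0:=4^{-t_0}$.

For $x\in\mathcal X$, we claim that $\Delta_t\in\mathcal C$ and $\|\Delta_t\|\ge3^{t-1}\zeta$ for all $1\le t<L$. Assume this at time $t$. The choice of $t_0$ gives $\|q_t\|\le\|\Delta_t\|/10\le0.11|u^\top\Delta_t|$. Membership in $\mathcal C$ gives $|m^\top\Delta_t|\ge3.8|u^\top\Delta_t|$. Hence $|u^\top\Delta_{t+1}|\ge3.6|u^\top\Delta_t|$, and the component of $\Delta_{t+1}$ orthogonal to $u$ has norm at most $0.11|u^\top\Delta_t|$. This proves the claim at time $t+1$.

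Consequently $\|\Delta_{L-1}\|\ge3^{L-2}/n\ge1$, whereas tracking requires $\|\Delta_{L-1}\|\le2r$. So two such tables cannot both track a sequence in $\mathcal X$.

**From Sensitivity to Error** Condition on all counts except the split between $112$ and $111$. Except with probability $O(1/n)$, these two triples together occur at least $n/64$ times. The split is binomial with success probability in $[1/4,3/4]$. For each $x\in\mathcal X$, at most one value of the split gives a table in $\mathcal N$ that tracks $x$. Thus

$$\Pr(\text{the table lies in }\mathcal N\text{ and tracks }x)=O(n^{-1/2}).$$

The table lies outside $\mathcal N$ with probability $O(1/n)$. Average over $x\in\mathcal X$ and apply Markov's inequality. With probability $1-O(n^{-1/2})$, the table lies in $\mathcal N$ and the untracked sequences have probability at least $p_0/2$.

On this event, let $\Gamma$ be the set of histories of length less than $L$ at which $\|y(h)-y^*(h)\|$ first exceeds $r$. This set is prefix-free and has probability at least $p_0/2$. By Eq.(8), no prediction at $h\in\Gamma$ is clipped, and normalization moves $y(h)$ by at most $r/2$ in $\ell_1$. So $\|\tilde P(\cdot|h)-P(\cdot|h)\|_1\ge r/2$ for $h\in\Gamma$, and

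$$\frac{p_0r}4\le\sum_{h\in\Gamma}P(h)\|\tilde P(\cdot|h)-P(\cdot|h)\|_1\le\sum_{h\in\Gamma}\Big(|\tilde P(h)-P(h)|+\sum_o|\tilde P(ho)-P(ho)|\Big)\le2\,\widetilde{\mathrm{err}}_L .$$

The last step uses that $\Gamma$ is prefix-free. The theorem follows with $\varepsilon_0=p_0r/8$. $\square$
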